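# A short proof of Calvin's lower bound for nonadaptive minimization of the Wiener process with noise

Claude

*Autonomous unpublished manuscript*

**Abstract** A Wiener path on $[0,1]$ is evaluated at $n$ prescribed points, with independent Gaussian errors of variance $\sigma^2$. Calvin showed that the minimum of the conditional mean estimates the global minimum with root mean-squared error at least a constant times $\sqrt{\sigma}\,n^{-1/4}$. We give a short proof, with a slightly larger constant, for $0<\sigma\le196\sqrt n$. This includes every noise level allowed by the original argument. Some restriction is necessary, since the original inequality can fail when $\sigma\ge200\sqrt n$. For $\sigma\le2\sqrt n$ the same bound holds for the expected error of any rule that selects an approximate minimizer.

**Keywords** Global optimization · Wiener process · Noisy information · Lower bounds

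## 1 Introduction

The Wiener process is a standard model for studying the average error of univariate global optimization methods. For exact evaluations, Ritter [6] proved that the expected error of a nonadaptive method is at least of order $n^{-1/2}$. Noise slows the convergence. With independent Gaussian errors of fixed variance, equally spaced points give expected error of order $n^{-1/4}$ [2], whereas adaptive methods reach $n^{-1/2}$ up to logarithmic factors [7].

Calvin [1] proved that no nonadaptive choice of points improves on the order $n^{-1/4}$ in root mean square. His proof, the only earlier one known to us, conditions on the location of the global minimizer. It uses the arcsine law, Brownian meanders, a comparison with the three-dimensional Bessel process, Plaskota's bound on the conditional variance [4], and optimizations over the allocation of points and over the probabilities of locating the minimizer.

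The proof below needs none of these. We show by convexity that the error with noise is at least a fixed fraction of the error with exact evaluations on a grid of about $\sqrt n/\sigma$ points. We then bound the latter error by the reflection principle. Both steps are proved in full. They give Calvin's inequality whenever $\sigma\le196\sqrt n$; the original argument requires $\sigma<\sqrt n/2$.

Several ideas come from earlier work. Dividing $[0,1]$ into about $\sqrt n/\sigma$ intervals and adding their contributions is the strategy of [1]. Measuring the information in an interval by its number of points and the variance of a Brownian bridge is also the basis of the estimate from [4] used there. Splitting Gaussian noise into independent parts is a standard device for comparing normal experiments; see [3]. Our Lemma 2 is Ritter's lower bound with an explicit constant.

Section 2 fixes the error criteria. Section 3 derives an inequality for the conditional mean, and Sect. 4 contains the theorem and its proof.

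## 2 Problem description

Let $f$ be a standard Wiener process on $[0,1]$. A nonadaptive algorithm fixes points $t_1,\dots,t_n\in[0,1]$, not necessarily distinct, and observes the vector $y$ with entries

$$y_j=f(t_j)+\xi_j,\qquad 1\le j\le n.$$

The $\xi_j$ are $N(0,\sigma^2)$ variables with $\sigma>0$, independent of each other and of $f$. The conditional mean $m_n(t)=E(f(t)\mid y)$ is continuous in $t$. Minima are taken over $[0,1]$ unless another set is indicated. Define

$$e_n=\left(E(\min m_n-\min f)^2\right)^{1/2},\qquad \beta_n=E\min m_n-E\min f .$$

Then $e_n\ge\beta_n$. Moreover, every measurable rule $A:\mathbb R^n\to[0,1]$ satisfies

$$E\big(f(A(y))-\min f\big)=E\,m_n(A(y))-E\min f\ge\beta_n. \tag{1}$$

The quantity $e_n$ is the error in Theorem 1 of [1]. Section 2 of that paper uses the same symbol for the root mean square of $f(t_n^*)-\min f$, where $t_n^*$ minimizes $m_n$. By Eq. 1, a lower bound on $\beta_n$ applies to both.

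Calvin's theorem asserts that $e_n\ge c_0\sqrt\sigma\,n^{-1/4}$ for $n\ge4$, where

$$c_0=\left(\frac{4\alpha^2\sqrt{13}}{75\pi\sqrt3}\left(1-\frac{129}{80}\alpha^2\right)\right)^{1/2}=0.070714\ldots,\qquad \alpha=\frac{2\sqrt2-2}{\sqrt\pi}.$$

The statement contains no condition on $\sigma$. Its proof, however, uses $k_n=\sqrt{3/13}\,\lceil\sqrt n\,\rceil/\sigma$ intervals and requires $k_n\ge2$, which forces $\sigma<\sqrt n/2$. A condition cannot be avoided. If every $t_j=0$, then $m_n=0$ and $e_n=1$ by fact (R) below. Since $c_0^2>1/200$, the inequality then fails for $\sigma\ge200\sqrt n$.

We use two textbook facts about the Wiener process; see [5].

**(R)** For $r\le s$, each of $f(r)-\min_{[r,s]}f$ and $f(s)-\min_{[r,s]}f$ is distributed as the absolute value of an $N(0,s-r)$ variable.

**(B)** Let $g$ be the piecewise linear interpolant of $f$ on a finite grid containing $0$ and $1$. Then $f-g$ is independent of $g$, and its restrictions to the grid intervals are independent Brownian bridges. On an interval of length $\ell$ its variance is at most $\ell/4$.

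## 3 The conditional distribution

We need only one property of the conditional distribution: if part of the path is small relative to the noise, the conditional mean recovers only a fraction of that part.

Suppose that $f=g+b$, where $g$ and $b$ are continuous centered Gaussian processes, independent of each other and of the noise. Let $\Gamma$ be the covariance matrix of $(b(t_1),\dots,b(t_n))$. Choose $\lambda>0$ such that

$$\lambda^2\Gamma\le\sigma^2I \tag{2}$$

in the positive semidefinite order, and put $\theta=(1+\lambda^2)^{-1/2}$.

The errors depend only on the joint law of path and noise. By Eq. 2 we may therefore construct the noise as

$$\xi_j=\lambda b'(t_j)+\eta_j,$$

where $b'$ is a copy of $b$, the vector $\eta$ is $N(0,\sigma^2I-\lambda^2\Gamma)$, and $g,b,b',\eta$ are independent. With $w=b+\lambda b'$, the observations become

$$y_j=g(t_j)+w(t_j)+\eta_j .$$

The process $b-\theta^2w$ is uncorrelated with $g$, $w$ and $\eta$. All of these are jointly Gaussian, so

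$$E(f(t)\mid g,w,\eta)=g(t)+\theta^2w(t)=(1-\theta)g(t)+\theta\tilde f(t),\qquad\text{where }\tilde f=g+\theta w .$$

Since $\theta w$ has the law of $b$ and is independent of $g$, the process $\tilde f$ is again a Wiener process. Now $y$ is a function of $(g,w,\eta)$. Conditioning on $y$, and bounding $g(t)$ and $\tilde f(t)$ below by their minima, gives

$$\min m_n\ge E\big((1-\theta)\min g+\theta\min\tilde f\,\big|\,y\big). \tag{3}$$

Taking expectations and using $E\min\tilde f=E\min f$, we obtain

$$\beta_n\ge(1-\theta)\,(E\min g-E\min f). \tag{4}$$

## 4 Lower bound

We state and prove the theorem first. The two lemmas it uses are proved at the end of the section.

**Theorem 1** *Let*

$$c=\frac{8}{45\sqrt{2\pi}}=0.070923\ldots>c_0 .$$

*For every nonadaptive algorithm with $n\ge1$ evaluations and noise level $0<\sigma\le196\sqrt n$,*

$$e_n\ge c\sqrt\sigma\,n^{-1/4}.$$

*If $\sigma\le2\sqrt n$, the same lower bound holds for $\beta_n$, and hence for $E(f(A(y))-\min f)$ for every rule $A$.*

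The idea is to take for $g$ an interpolant of $f$ on a grid just fine enough that the noise hides the bridges between grid points. Equation 4 then reduces the problem to exact evaluations.

*Proof* Suppose first that $\sigma\le2\sqrt n$. Set

$$k=\lceil\sqrt n/\sigma\rceil,\qquad v=(k\sigma/\sqrt n)^{1/2}\in[1,\sqrt2].$$

Let $g$ interpolate $f$ on the grid given by Lemma 1, and let $b=f-g$. That lemma shows that Eq. 2 holds with $\lambda=2k\sigma/\sqrt n=2v^2$. The minimum of $g$ is attained at a grid point, so Eq. 4 and Lemma 2 give

$$\beta_n\ge\frac{h(v)}{3\sqrt{2\pi k}},\qquad h(v)=1-(1+4v^4)^{-1/2}.$$

The function $h$ is concave on $[1,\sqrt2]$, since $h''(v)=-24v^2(4v^4-1)(1+4v^4)^{-5/2}$. At the endpoints,

$$h(1)=1-\frac1{\sqrt5}>0.55>\frac8{15},\qquad h(\sqrt2)=1-\frac1{\sqrt{17}}>0.757>\frac{8\sqrt2}{15}.$$

Thus $h(v)\ge8v/15$ on the whole interval, and

$$e_n\ge\beta_n\ge \frac{c\,v}{\sqrt k}=c\sqrt\sigma\,n^{-1/4}.$$

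This already covers all noise levels allowed in the proof in [1].

For larger noise take $g=0$ and $b=f$. The trace of $\Gamma$ is at most $n$, so Eq. 2 holds with $\lambda=\sigma/\sqrt n$. Since $m_n(0)=0$, Eq. 3 gives

$$0\ge\min m_n\ge\theta\,E(\min\tilde f\mid y).$$

By (R), both $\min f$ and $\min\tilde f$ have $L^2$ norm $1$. Hence $\min m_n$ has norm at most $\theta\le1/\lambda$, and $e_n\ge1-1/\lambda$. Put $u=\sqrt\lambda=\sqrt\sigma\,n^{-1/4}$. The concave function $1-u^{-2}$ exceeds $cu$ at $u=\sqrt2$ and at $u=14$, where $195/196>0.994>14c$. Therefore $e_n\ge cu$ for $2\sqrt n\le\sigma\le196\sqrt n$. □

In view of the example in Sect. 2, the factor $196$ cannot be replaced by $200$. We do not determine the exact threshold.

**Lemma 1** *For any $t_1,\dots,t_n$ and any integer $k\ge1$, there is a grid $0=s_0\le s_1\le\dots\le s_k=1$ with the following property. If $g$ is the piecewise linear interpolant of $f$ on this grid and $b=f-g$, then*

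$$\Gamma\le\frac{n}{4k^2}\,I.$$

*Proof* The function

$$F(t)=t+\frac1n\#\{j:t_j\le t\}$$

is strictly increasing and right-continuous on $[0,1]$, with $F(1)=2$. Define $s_i=\min\{t\in[0,1]:F(t)\ge2i/k\}$. Then $s_0=0$ and $s_k=1$.

Let $\ell_i$ be the length of the open interval $(s_{i-1},s_i)$, and let $n_i$ be the number of indices $j$ with $t_j$ in that interval. If $\ell_i>0$, then

$$\ell_i+\frac{n_i}{n}=F(s_i-)-F(s_{i-1})\le\frac2k .$$

The arithmetic-geometric mean inequality gives $n_i\ell_i\le n/k^2$.

Evaluations at grid points contribute zero rows and columns to $\Gamma$. By (B), the rest of $\Gamma$ is block diagonal when the evaluations are grouped by interval. The largest eigenvalue of the $i$th block is at most its trace, which is at most $n_i\ell_i/4\le n/(4k^2)$. □

**Lemma 2** *For any grid $0=s_0\le s_1\le\dots\le s_k=1$,*

$$E\min_{0\le i\le k}f(s_i)-E\min f\ge\frac1{3\sqrt{2\pi k}} .$$

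*Proof* Let

$$D_i=\min_{[0,1]\setminus(s_{i-1},s_i)}f-\min f$$

be the loss from deleting the $i$th open interval. A given minimizer of $f$ lies in at most one of these intervals, so at most one $D_i$ is nonzero. No grid point is deleted, so

$$\min_{0\le i\le k}f(s_i)-\min f\ge\sum_{i=1}^kD_i .$$

The lengths $\ell_i=s_i-s_{i-1}$ sum to $1$, and so $\sum_i\ell_i^{3/2}\ge k^{-1/2}$ by convexity. It therefore suffices to prove

$$ED_i\ge\frac{\ell_i^{3/2}}{3\sqrt{2\pi}}. \tag{5}$$

Write $(r,s)$ for the $i$th interval and $\ell=s-r$, and assume $\ell>0$. The variables

$$U=f(r)-\min_{[0,r]}f,\qquad X=f(s)-f(r),\qquad V=f(s)-\min_{[s,1]}f$$

are independent. With $V'=f(r)-\min_{[r,1]}f$, we have

$$D_i=\max(U,V')-\max(U,V-X).$$

By (R) and the symmetry of $X$, both $V'$ and $|V-X|$ are distributed as the absolute value of an $N(0,1-r)$ variable. Both are independent of $U$. Hence

$$ED_i=E\big(\max(U,|V-X|)-\max(U,V-X)\big)=E(X-U-V)^+ .$$

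If $\ell=1$, this equals $EX^+=1/\sqrt{2\pi}$, and Eq. 5 holds.

Let $\ell<1$. By (R) we may write $U=\sqrt r\,|Z_1|$ and $V=\sqrt{1-s}\,|Z_2|$, where $Z_1,Z_2$ are standard normal and $Z_1,Z_2,X$ are independent. The Cauchy–Schwarz inequality gives

$$U+V\le W:=\sqrt{(1-\ell)(Z_1^2+Z_2^2)} .$$

The distribution function $P(W\le u)=1-e^{-u^2/(2(1-\ell))}$ is a concave function of $u^2$ that vanishes at $0$. Thus, for $x>0$,

$$E(x-W)^+=\int_0^xP(W\le u)\,du\ge\int_0^x\frac{u^2}{x^2}\,P(W\le x)\,du=\frac x3\,P(W\le x).$$

Substituting $x=\sqrt\ell\,z$ and integrating against the standard normal density, we find

$$ED_i\ge\frac{\sqrt\ell}{3\sqrt{2\pi}}\int_0^\infty z\left(e^{-z^2/2}-e^{-z^2/(2(1-\ell))}\right)dz=\frac{\sqrt\ell}{3\sqrt{2\pi}}\big(1-(1-\ell)\big).$$

This is Eq. 5. □

## References

1. Calvin, J.M.: A lower bound on convergence rates of nonadaptive algorithms for univariate optimization with noise. J. Glob. Optim. **48**, 17–27 (2010)
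2. Calvin, J.M., Žilinskas, A.: One-dimensional global optimization for observations with noise. Comput. Math. Appl. **50**, 157–169 (2005)
3. Hansen, O.H., Torgersen, E.N.: Comparison of linear normal experiments. Ann. Stat. **2**, 367–373 (1974)
4. Plaskota, L.: Noisy Information and Computational Complexity. Cambridge University Press, Cambridge (1996)
5. Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion. Springer, Berlin (1991)
6. Ritter, K.: Approximation and optimization on the Wiener space. J. Complex. **6**, 337–364 (1990)
7. Wang, Z., Tan, V.Y.F., Scarlett, J.: Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327 (2020)
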